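\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{standing}{Standing Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\sep}{\mathrm{s}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Integral dynamics for aggregative games: A sharp strong-coupling threshold that can depend on the parity of the number of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
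\maketitle

\begin{abstract}
We study how far the convergence condition for the integral dynamics of De Persis and Grammatico can be relaxed, and how it depends on the number $N$ of agents. For price matrices $\rho^2S+\rho A$, with $S$ positive definite and $A$ skew-symmetric, we determine the exact limit as $\rho\to\infty$ of the convergence threshold and, for $N\ge2$, of the worst-case exponential rate. The worst case is over all $C^2$ costs with a given modulus of strong convexity and all compact convex local constraints. It is governed by averages of $N$ orthogonal projections. We deduce that, for two-dimensional decisions, the set of price matrices that are safe for all games with $N$ agents is contained in the set for $M$ agents if and only if $M$ divides $N$. Hence no exact convergence condition is monotone in $N$. For separable costs and box constraints, every finite nonempty divisor-closed set is the set of safe population sizes of some price matrix, and one additional agent can reduce the tolerated asymmetry by an arbitrarily large factor. For general games in dimension at least four, the limit threshold is the same for all $N\ge2$.
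\end{abstract}

\begin{IEEEkeywords}
Aggregative games, Multi-agent systems, Projected dynamical systems, Absolute stability.
\end{IEEEkeywords}

\section{Introduction}

In an aggregative game, the agents interact only through a summary of their decisions, such as the average demand that sets an electricity price. This structure allows a coordinator to steer a large population by measuring one vector and broadcasting another. The coordinator does not know the private costs and constraints, so a useful convergence guarantee must cover all of them.

Many such guarantees are available, both in discrete time \cite{GPCL,BG} and in continuous time \cite{LYH,GP,BiG}. De Persis and Grammatico \cite{DPG} introduced a particularly simple continuous-time scheme, in which projected-gradient agents respond to the state of an integral controller, and later extended it to coupling constraints \cite{DPG2}. These works give sufficient conditions, and they suggest different roles for the number $N$ of agents: the gains in \cite{LYH} grow with $N$, whereas the inequality in \cite{DPG} becomes weaker as $N$ grows. In distributed optimization, Colla and Hendrickx \cite{CH} showed that dimension-free worst-case performance is often independent of $N$. To our knowledge, the true dependence on $N$ has not been determined for the integral dynamics.

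In this paper, we determine it in the limit of strong coupling. For price matrices $\rho^2S+\rho A$, with $S\succ0$ and $A^\top=-A$, we introduce a resonance index $\gamma_N$. Let $k$ be the control gain and $\ell$ the modulus of strong convexity. We prove that, for large $\rho$, all games with $N$ agents converge exponentially if $\sqrt k\,\gamma_N<\ell+k$, while some game has a periodic solution if $\sqrt k\,\gamma_N>\ell+k$. For two-dimensional decisions, the index has a closed form that involves an integer part. This yields, for every $K$, a single $2\times2$ price matrix for which all games with $N$ agents converge exactly when $N$ is odd and $N\le K$. The threshold cannot be recovered from norms, eigenvalues or monotonicity constants of the price matrix. We also show by example that the inequality stated in \cite{DPG} is not sufficient for convergence.

The instability mechanism is classical in linear mechanics: small circulatory forces cause flutter when two natural frequencies coincide. We refer to \cite{U,KV} for Merkin's theorem and for Bottema's analysis of the damped case. The new step is the converse for nonlinear, constrained populations. By an averaging argument, we show that a population that dissipates energy slowly must behave as if each agent were confined to a linear subspace. The only resonances that matter are therefore those that $N$ subspaces can produce.

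Section~\ref{sec:background} sets up the problem. Section~\ref{sec:threshold} establishes the threshold, and Section~\ref{sec:N} derives its dependence on $N$. Section~\ref{sec:discussion} compares it with other convergence conditions, Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} lists open questions. The proofs are collected in the Appendix.

\subsection*{Basic notation}
We write $\N=\{1,2,\ldots\}$ and $\overline\N=\N\cup\{\infty\}$. The imaginary unit is $\jj$, the conjugate transpose of $v$ is $v^*$, and the Moore--Penrose inverse of $T$ is $T^+$. The norm $\|\cdot\|$ is Euclidean, and $\succ,\succeq$ refer to symmetric or Hermitian matrices. We set $\Omega:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. For $\bs x=\col(x^1,\ldots,x^N)$, we set $\avg(\bs x):=\frac1N\sum_ix^i$.

\subsection*{Definitions}
A \emph{projector} is a real matrix $P$ with $P=P^\top=P^2$. For a closed convex set $\mc X$ and $x\in\mc X$, the normal cone is $\mathrm N_{\mc X}(x)$, and $\Pi_{\mc X}(x,v)$ is the projection of $v$ onto the tangent cone at $x$. Moreau's decomposition gives $v-\Pi_{\mc X}(x,v)\in\mathrm N_{\mc X}(x)$.

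\section{Technical background: Integral dynamics and convergence regions}\label{sec:background}

We fix $\ell,k>0$ throughout. A \emph{game} with $N$ agents and price matrix $C\in\R^{n\times n}$ assigns to agent $i$ the cost $f^i(x^i)+(C\sigma)^\top x^i$ and the constraint $x^i\in\mc X^i\subset\R^n$. Here $\sigma$ stands for the average decision.

\begin{standing}\label{ass}
\textit{Admissible agents}, as in \cite{DPG}.
Each $\mc X^i$ is nonempty, compact and convex. Each $f^i\in C^2(\R^n)$ is $\ell$-strongly convex on $\mc X^i$. \hfill$\square$
\end{standing}

A game is \emph{separable} if each $\mc X^i$ is a product of intervals and each $f^i$ is a sum of functions of one coordinate. The integral dynamics of \cite{DPG} are
\begin{equation}\label{dyn}
\dot x^i=\Pi_{\mc X^i}\big(x^i,-\nabla f^i(x^i)-C\sigma\big)\quad(i=1,\ldots,N),\qquad
\dot\sigma=k\big(\avg(\bs x)-\sigma\big).
\end{equation}
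The unprojected vector field is Lipschitz on $\mc X^1\times\cdots\times\mc X^N\times\R^n$, so each initial state in this set generates a unique global Carath\'eodory solution \cite{BDLA}. A pair $(\bar{\bs x},\bar\sigma)$ is an equilibrium of \eqref{dyn} if and only if $\bar\sigma=\avg(\bar{\bs x})$ and
\begin{equation}\label{VI}
(x-\bar x^i)^\top\big(\nabla f^i(\bar x^i)+C\bar\sigma\big)\ge0\qquad\text{for all $i$ and all $x\in\mc X^i$},
\end{equation}
that is, $\bar{\bs x}$ is an aggregative equilibrium. If $C+C^\top\succ0$, this variational inequality is strongly monotone and has exactly one solution \cite[Th.~2.3.3]{FP}. We then measure the error by the positive definite function
\[
W(\bs x,\sigma):=\tfrac1{2N}\|\bs x-\bar{\bs x}\|^2+\tfrac1{2k}(\sigma-\bar\sigma)^\top C(\sigma-\bar\sigma),
\]
and write $W(t)$ for its value along a solution.

\begin{definition}\label{def:region}
\textit{Convergence region and worst-case rate}.
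The region $\mc C_N$ is the set of matrices $C\in\R^{n\times n}$ such that, in every game with $N$ agents and price matrix $C$, every solution of \eqref{dyn} converges to an equilibrium. If $C+C^\top\succ0$, then $r_N(C)$ is the supremum of the numbers $r\in\R$ for which there is a constant $c$ with
\[
W(t)\le c\,e^{-2rt}\,W(0)\qquad(t\ge0)
\]
for all these games and solutions. \hfill$\square$
\end{definition}

For $N=\infty$, ``a game with $N$ agents'' means a game with any finite number of agents. A superscript $\sep$, as in $\mc C_N^\sep$, indicates the restriction to separable games.

\begin{remark}
In all our constructions, membership in $\mc C_N$ comes with global exponential convergence, and non-membership comes with a nonconstant periodic solution. The results therefore do not hinge on the notion of convergence used in Definition~\ref{def:region}. \hfill$\square$
\end{remark}

\section{The exact convergence threshold under strong coupling}\label{sec:threshold}

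Fix real matrices $S\succ0$ and $A=-A^\top$, and consider the price matrices
\[
C_\rho:=\rho^2S+\rho A,\qquad\rho>0.
\]
Let $\mc T_N$ be the compact set of all averages $\frac1N(P^1+\cdots+P^N)$ of $N$ projectors on $\R^n$, and let $\mc T_\infty:=\{T\mid0\preceq T\preceq I\}$. Rounding eigenvalues to multiples of $1/N$ shows that $\bigcup_{N\in\N}\mc T_N$ is dense in $\mc T_\infty$. The sets $\mc T_N^\sep$ are defined in the same way, with all projectors and all $T$ diagonal.

For $T\in\mc T_\infty$, the matrix $TS$ is self-adjoint and positive semidefinite for the inner product $u^*Sv$. It is thus diagonalizable, with nonnegative eigenvalues.

\begin{definition}
\textit{Resonance index}.
For $T\in\mc T_\infty$ and $N\in\overline\N$, let
\begin{gather*}
\gamma(T):=\max\big\{\sqrt\lambda\,|v^*Av|\ \big|\ \lambda\ge0,\ v\in\mathbb C^n,\ TSv=\lambda v,\ v^*Sv=1\big\},\\
\gamma_N:=\max_{T\in\mc T_N}\gamma(T),\qquad
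r_N^\star:=\min\Big\{\ell,\ k,\ \tfrac12\big(\ell+k-\sqrt k\,\gamma_N\big)\Big\}.
\end{gather*}
The index $\gamma_N^\sep$ is defined with $\mc T_N^\sep$ in place of $\mc T_N$. \hfill$\square$
\end{definition}

The maxima are attained because the admissible triples $(T,\lambda,v)$ form a compact set. Since $v^*Av=0$ for every multiple of a real vector, only repeated eigenvalues of $TS$ contribute.

We begin with the examples that limit every convergence result. Given projectors $P^1,\ldots,P^N$ and $h\ge\ell$, consider the quadratic game
\begin{equation}\label{subgame}
f^i(x)=\tfrac h2\|x\|^2,\qquad\mc X^i=\operatorname{range}(P^i)\cap[-1,1]^n,
\end{equation}
which is separable if the projectors are diagonal.

\begin{lem}\label{lem:periodic}
\textit{Periodic solutions}.
Let $C\in\R^{n\times n}$ and $T=\frac1N\sum_iP^i$. Suppose that $TC$ has a nonreal eigenvalue $z$ with
\begin{equation}\label{flutter}
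k\,(\im z)^2\ge(\ell+k)^2(\ell+\re z).
\end{equation}
Then, for some $h\ge\ell$, the dynamics \eqref{dyn} of the game \eqref{subgame} have a nonconstant periodic solution. \hfill$\square$
\end{lem}

To show that no other game is worse in the limit, we need two lemmas. The first extracts a subspace from two signals that are nearly orthogonal at independently chosen times. The second controls the second moments of an undamped linear oscillator.

\begin{lem}\label{lem:split}
\textit{Orthogonal splitting}.
Let $y,w:[0,L]\to\R^n$ be integrable, let $\E$ denote the average over $[0,L]$, and let
\[
\eta:=\frac1{L^2}\int_0^L\!\!\int_0^L|w(\tau_1)^\top y(\tau_2)|\,d\tau_1\,d\tau_2 .
\]
Then there is a projector $P$ such that $\E\|Pw\|+\E\|(I-P)y\|\le(1+n^{3/2})\sqrt\eta$. \hfill$\square$
\end{lem}

\begin{lem}\label{lem:moments}
\textit{Stationary moments}.
Let $T\in\mc T_\infty$, and suppose that the real matrices
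\[
H:=\begin{bmatrix}0&-TS\\kI&0\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}X&Y\\Y^\top&Z\end{bmatrix}\succeq0
\]
satisfy $H\Sigma+\Sigma H^\top=0$. Then $\mu:=\tr(T^+X)$ satisfies
\[
0\le k\mu\le\tr(SZ),\qquad|\tr(AY^\top)|\le\sqrt k\,\gamma(T)\,\mu .
\]
\hfill$\square$
\end{lem}

The function $W$ need not decrease at every instant. The two lemmas allow us to control it over time windows of length $\rho^{-1/2}$, which gives the following estimate.

\begin{proposition}\label{prop:decrease}
\textit{Averaged Lyapunov estimate}.
Let $N\in\overline\N$ and $r<r_N^\star$. There is $\rho_0$ such that, for all $\rho\ge\rho_0$ and $\kappa\in[-1,1]$, every solution of every game with $N$ agents and price matrix $\rho^2S+\kappa\rho A$ satisfies
\[
W(t)\le2e^{-2rt}\,W(0)\qquad(t\ge0).
\]
For separable games, the same holds with $\gamma_N^\sep$ in place of $\gamma_N$. \hfill$\square$
\end{proposition}

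The number $\rho_0$ does not depend on the costs or the constraint sets. In particular, no upper bound on the curvature of the costs is needed. For $N=\infty$, it does not depend on the population size either.

\begin{theorem}\label{th:main}
\textit{Exact limit threshold and rate}.
Let $S\succ0$, $A=-A^\top$ and $N\in\overline\N$.
\begin{enumerate}
\item[(i)] If $\sqrt k\,\gamma_N<\ell+k$, then, for all sufficiently large $\rho$, we have $r_N(C_\rho)>0$, and hence $C_\rho\in\mc C_N$.
\item[(ii)] If $\sqrt k\,\gamma_N>\ell+k$, then, for all sufficiently large $\rho$, some game \eqref{subgame} with $N$ agents and price matrix $C_\rho$ has a nonconstant periodic solution, and hence $C_\rho\notin\mc C_N$.
\item[(iii)] If $N\ge2$, then $\lim_{\rho\to\infty}r_N(C_\rho)=r_N^\star$.
\end{enumerate}
The same statements hold for separable games, with $\gamma_N^\sep$ in place of $\gamma_N$. \hfill$\square$
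\end{theorem}

Thus, whenever $\gamma_N>0$, the largest multiple of $A$ up to which the symmetric price matrix $\rho^2S$ can safely be perturbed is asymptotic to $\rho(\ell+k)/(\sqrt k\,\gamma_N)$. This is the reason for the scaling in $C_\rho$.

\section{Dependence on the number of agents}\label{sec:N}

We first take $n=2$ and
\begin{equation}\label{planar}
S=\diag(1,1/\theta),\qquad A=b\,\Omega,\qquad0<\theta<1,\quad b\in\R .
\end{equation}
For general games, every planar pair $(S,A)$ with $S$ not a multiple of $I$ reduces to \eqref{planar} by an orthogonal change of coordinates and a rescaling of $\rho$. Define
\[
\lambda_N:=\max\{\lambda\ge0\mid\lambda S^{-1}\in\mc T_N\},
\]
and define $\lambda_N^\sep$ in the same way with $\mc T_N^\sep$.

\begin{proposition}\label{prop:planar}
\textit{The planar index}.
For \eqref{planar}, we have $\gamma_N^2=\theta b^2\lambda_N$ and $(\gamma_N^\sep)^2=\theta b^2\lambda_N^\sep$. Moreover, $\lambda_\infty=\lambda_\infty^\sep=1$ and, for $N\in\N$,
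\[
\lambda_N=\frac{m_N}{N(1+\theta)},\qquad
m_N:=\begin{cases}\lfloor N(1+\theta)\rfloor&\text{if }\theta\le1-1/N,\\2N-2&\text{otherwise.}\end{cases}
\]
If $\theta=1/M$ for an integer $M\ge2$, then
\begin{equation}\label{residue}
\lambda_1=0,\qquad
\lambda_N=1-\frac{N\bmod M}{(M+1)N}\quad(N\ge2),\qquad
\lambda_N^\sep=1-\frac{N\bmod M}{N}\quad(N\ge1).
\end{equation}
\hfill$\square$
\end{proposition}

Although Theorem~\ref{th:main} is asymptotic, it has exact consequences for the regions $\mc C_N$.

\begin{theorem}\label{th:div}
\textit{The planar convergence regions are ordered by divisibility}.
Let $n=2$, and let $\ell,k>0$ be arbitrary.
\begin{enumerate}
\item[(i)] For $M,N\in\N$, we have $\mc C_N\subseteq\mc C_M$ if and only if $M$ divides $N$.
\item[(ii)] For every $K\in\N$, there is a matrix $C$ with $C+C^\top\succ0$ such that
\[
\{N\in\N\mid C\in\mc C_N\}=\{N\in\N\mid N\text{ is odd and }N\le K\}.
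\]
\end{enumerate}
\hfill$\square$
\end{theorem}

For separable games, we can describe all finite patterns of safe population sizes, and the effect of one additional agent is unbounded.

\begin{theorem}\label{th:sep}
\textit{Separable games}.
Let $\ell,k>0$ be arbitrary.
\begin{enumerate}
\item[(i)] A finite nonempty set $\mc D\subset\N$ equals $\{N\in\N\mid C\in\mc C_N^\sep\}$ for some $n$ and some $C\in\R^{n\times n}$ if and only if $\mc D$ contains all divisors of its elements. One can then take $C+C^\top\succ0$ and $n\le2\max\mc D$.
\item[(ii)] For all $K\in\N$ and $\Lambda>1$, there are $2\times2$ matrices $S_0\succ0$ and $A_0=-A_0^\top$ such that
\[
S_0+\beta A_0\in\mc C_N^\sep\ \text{ if }N\le K,\ |\beta|\le\Lambda,\qquad
S_0+\beta A_0\notin\mc C_N^\sep\ \text{ if }N>K,\ |\beta|\ge1 .
\]
\end{enumerate}
\hfill$\square$
\end{theorem}

Without separability, additional dimensions allow two agents to reproduce the worst resonance of any population.

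\begin{proposition}\label{prop:high}
\textit{Large populations and higher dimensions}.
For $n\ge2$,
\[
\gamma_\infty=\max\bigg\{\frac{|v_1^\top Av_2|}{\sqrt{\lambda_{\max}(V^\top SV)}}\ \bigg|\ V=[v_1\ v_2]\in\R^{n\times2},\ V^\top V=I\bigg\}.
\]
If $n\ge4$, then $\gamma_N=\gamma_\infty$ for all $N\ge2$. \hfill$\square$
\end{proposition}

\section{Discussion on convergence conditions}\label{sec:discussion}

The condition stated in \cite[Th.~1]{DPG} is
\begin{equation}\label{old}
\min\{\ell,k\}>\tfrac12\|C\|_\infty+\tfrac{k}{2N}.
\end{equation}
Its relaxation with $N$ cannot reflect a benefit of large populations. Replicating agents shows that $\mc C_{mN}\subseteq\mc C_N$ for all $m\in\N$, in every dimension. So any guarantee that holds for all large populations also holds for all small ones. By Theorem~\ref{th:div}, an exact condition cannot tighten monotonically with $N$ either.

In fact, \eqref{old} does not ensure convergence. Take $\ell=k=1$ and $C=-0.96I+0.4\,\Omega$. Then $\|C\|_\infty=1.36$, so \eqref{old} holds for every $N\ge2$, and \eqref{VI} is strongly monotone with constant $0.04$. However, $T=I$ and $z=-0.96+0.4\jj$ give equality in \eqref{flutter}, so there is a nonconstant periodic solution. The Gershgorin estimate in the proof of \cite[Prop.~1]{DPG} does not account for the $N$ off-diagonal blocks in the rows associated with $\sigma$. None of our proofs uses that proposition.

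Next, we compare Theorem~\ref{th:main} with a whole class of sufficient conditions. Consider any test that is valid in all dimensions and gives the same answer for $C$ and $\diag(C,C)$. This includes tests based on induced norms, eigenvalues, monotonicity constants or the numerical range of $C$. It also includes the circle, Popov and Zames--Falb \cite{ZF} criteria with scalar multipliers.

No such test reaches the threshold in Theorem~\ref{th:main}, even for $N=\infty$. To see this, double the pair \eqref{planar} to $\hat S=\diag(S,S)$ and $\hat A=\diag(A,A)$, and set
\[
v_1=\col(\cos\varphi,0,0,\sin\varphi),\qquad v_2=\col(0,\sin\varphi,-\cos\varphi,0),\qquad\tan^2\varphi=\sqrt\theta .
\]
Then $V=[v_1\ v_2]$ satisfies $V^\top\hat SV=\lambda I$ with $\lambda=\cos^2\varphi+\theta^{-1}\sin^2\varphi$, and $v_1^\top\hat Av_2=2b\sin\varphi\cos\varphi$. Use the projector $T=VV^\top$, which lies in every $\mc T_N$, and the eigenvector $v_1+\jj v_2$ of $T\hat S$. For every $N$, the index of the doubled pair is then at least
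\[
\frac{|v_1^\top\hat Av_2|}{\sqrt\lambda}=\frac{2}{1+\sqrt\theta}\,|b|\sqrt\theta ,
\]
whereas the original pair has $\gamma_N\le|b|\sqrt\theta$. As $\rho\to\infty$, every test of this class therefore underestimates the admissible $|b|$ by a factor of at least $2/(1+\sqrt\theta)>1$.

\section{Illustrative example: Two-period demand side management}\label{sec:example}

Suppose that each prosumer chooses a consumption level in two periods, and that the price is twice as sensitive to demand in the second period. This is \eqref{planar} with $\theta=1/2$, where $b$ measures the asymmetry of the cross-period price effects. We take $\ell=1.5$ and $k=0.6$, as in one of the simulations of \cite{DPG}. Table~\ref{tab} lists the limit thresholds $(\ell+k)/\sqrt{k\theta\lambda_N}$ for $|b|$, and their separable counterparts, computed from \eqref{residue}.

\begin{table}[h]
\centering
\caption{Critical asymmetry $|b|$ in the limit $\rho\to\infty$.}\label{tab}
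\begin{tabular}{lcccccccc}
\toprule
$N$&1&2&3&4&5&6&7&$\infty$\\
\midrule
All games&$\infty$&3.83&4.07&3.83&3.97&3.83&3.93&3.83\\
Separable games&$\infty$&3.83&4.70&3.83&4.29&3.83&4.14&3.83\\
\bottomrule
\end{tabular}
\end{table}

In a worst population, everyone is flexible in the first period and exactly half of the prosumers are flexible in the second. Then $T=\diag(1,1/2)$ and $TS=I$. The two periods oscillate at the same frequency, and the asymmetry can feed energy into the oscillation. An odd population cannot be split in half. It can equalize the frequencies only at a lower value, where the asymmetry supplies less power.

\section{Conclusion and outlook}\label{sec:conclusion}

In the strong-coupling limit, the worst case for the integral dynamics is attained by quadratic agents confined to subspaces. For planar or separable games, the resulting threshold can depend on the arithmetic of the population size.

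Our proof obtains $\rho_0$ by compactness and gives no numerical value for it. We also leave open the equality case $\sqrt k\,\gamma_N=\ell+k$, a closed form for $\gamma_N$ when $n=3$, and a full description of $\mc C_N$ at finite coupling strength.

\section*{Appendix: Proofs}

\subsection*{Proof of Lemma \ref{lem:periodic}}
As long as all $x^i$ lie in $(-1,1)^n$, the dynamics of \eqref{subgame} are
\[
\dot x^i=-hx^i-P^iC\sigma,\qquad\dot\sigma=k(\avg(\bs x)-\sigma).
\]
Let $TCu=zu$ with $u\ne0$, and let $s$ be a root of
\begin{equation}\label{char}
(s+h)(s+k)+kz=0 .
\end{equation}
Since $z\ne0$, we have $s\ne-h$. Substitution shows that
\begin{equation}\label{mode}
\sigma(t)=\re(e^{st}u),\qquad x^i(t)=-\re\Big(\frac{e^{st}}{s+h}P^iCu\Big)
\end{equation}
solves the linear equations, with $x^i(t)\in\operatorname{range}(P^i)$.

By \eqref{flutter} and continuity, some $h\ge\ell$ satisfies $k(\im z)^2=(h+k)^2(h+\re z)$. For this $h$, the number $s=-\jj k\im z/(h+k)\ne0$ solves \eqref{char}. If $u$ is small enough, \eqref{mode} stays in the open cube and is a nonconstant periodic solution of \eqref{dyn}. \hfill$\blacksquare$

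\subsection*{Proof of Lemma \ref{lem:split}}
The function $\psi(u):=\E|u^\top y|$ is a seminorm. John's theorem \cite{John} states that every norm on a space of dimension $d$ lies between some Hilbert norm and $\sqrt d$ times that norm. Applying it on the orthogonal complement of $\ker\psi$, we obtain $B\succeq0$ with
\[
\|Bu\|\le\psi(u)\le\sqrt n\,\|Bu\|\qquad(u\in\R^n).
\]
In particular, $\E\|Bw\|\le\E\,\psi(w)=\eta$.

Let $P$ project onto the span of the eigenvectors of $B$ with eigenvalue larger than $\sqrt\eta$. If $\eta>0$, then $\sqrt\eta\,\|Pw\|\le\|Bw\|$ gives $\E\|Pw\|\le\sqrt\eta$. If $\eta=0$, then $Bw=0$ almost everywhere, and so $Pw=0$ almost everywhere. Finally, let $u_1,\ldots,u_d$ be an orthonormal basis of $\ker P$ made of eigenvectors of $B$. Then $\E\|(I-P)y\|\le\sum_a\psi(u_a)\le n^{3/2}\sqrt\eta$. \hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:moments}}
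The blocks of $H\Sigma+\Sigma H^\top=0$, together with the symmetry of $X$, give
\[
Y^\top=-Y,\qquad TSY=Y(TS)^\top,\qquad kX=TSZ=Z(TS)^\top .
\]
Let $E_\lambda$ be the real spectral idempotents of the diagonalizable matrix $TS$. For $\lambda\ne\nu$, these identities imply $E_\lambda YE_\nu^\top=E_\lambda ZE_\nu^\top=0$. Hence $Y=\sum_\lambda Y_\lambda$ and $Z=\sum_\lambda Z_\lambda$, where $Y_\lambda:=E_\lambda YE_\lambda^\top$ and $Z_\lambda:=E_\lambda ZE_\lambda^\top$. Congruence of $\Sigma$ by $\diag(E_\lambda,E_\lambda)$ yields
\[
\Sigma_\lambda:=\begin{bmatrix}(\lambda/k)Z_\lambda&Y_\lambda\\-Y_\lambda&Z_\lambda\end{bmatrix}\succeq0 .
\]
Thus $Y_0=0$ if $0$ is an eigenvalue, and $\tr(SZ_\lambda)\ge0$ for all $\lambda$.

We have $TSZ_0=0$. For $\lambda>0$, the range of the symmetric matrix $Z_\lambda$ lies in that of $T$, so $Z_\lambda T^+T=Z_\lambda$. Therefore
\begin{equation}\label{kmu}
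k\mu=\sum_\lambda\tr(T^+TSZ_\lambda)=\sum_{\lambda>0}\tr(SZ_\lambda)\in[0,\tr(SZ)] .
\end{equation}

For $\lambda>0$, let $\alpha=\sqrt{k/\lambda}$ and $G=[\,\jj\alpha I\ \ I\,]$. Then
\[
\Theta_\lambda:=\tfrac12G\Sigma_\lambda G^*=Z_\lambda+\jj\alpha Y_\lambda\succeq0 .
\]
The range of $\Theta_\lambda$ lies in the complex $\lambda$-eigenspace of $TS$, so $\Theta_\lambda$ is a sum of matrices $vv^*$ with $TSv=\lambda v$. By the definition of $\gamma(T)$,
\[
\sqrt k\,|\tr(AY_\lambda)|=\sqrt\lambda\,|\tr(A\Theta_\lambda)|\le\gamma(T)\tr(S\Theta_\lambda)=\gamma(T)\tr(SZ_\lambda).
\]
Summing over $\lambda>0$ and using \eqref{kmu} completes the proof. \hfill$\blacksquare$

\subsection*{Proof of Proposition \ref{prop:decrease}}
We write $\av{\cdot}$ for the average over the agents; for instance, $\av{w^\top y}=\frac1N\sum_i(w^i)^\top y^i$.

\emph{Step 1: Rescaling.}
Set $\epsilon=1/\rho$, $\tau=\rho t$, $y^i=x^i-\bar x^i$ and $q=\rho(\sigma-\bar\sigma)$. In this proof all signals, including $W$, are functions of $\tau$, and a prime denotes $d/d\tau$. On $\mc X^i-\bar x^i$, define
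\[
\phi^i(y):=f^i(\bar x^i+y)-f^i(\bar x^i)+(C\bar\sigma)^\top y-\tfrac\ell2\|y\|^2 .
\]
This function is convex and vanishes at $0$. By \eqref{VI}, it is nonnegative. By Moreau's decomposition, \eqref{dyn} reads, almost everywhere,
\begin{equation}\label{scaled}
(y^i)'=-\epsilon\ell y^i-w^i-(S+\epsilon\kappa A)q,\qquad q'=k\av y-\epsilon kq,
\end{equation}
where $w^i\in\epsilon\nabla\phi^i(y^i)+\mathrm N_{\mc X^i}(x^i)$ is measurable and locally bounded.

Thus $w^i$ is a subgradient of $\epsilon\phi^i$ at $y^i$. The subgradient inequality, tested at $0$, gives $(w^i)^\top y^i\ge\epsilon\phi^i(y^i)\ge0$. Tested at $y^i(\tau_2)$, it gives $w^i(\tau_1)^\top(y^i(\tau_2)-y^i(\tau_1))\le\epsilon\phi^i(y^i(\tau_2))$. Hence, for almost all $\tau_1,\tau_2$,
\begin{equation}\label{cross}
w^i(\tau_1)^\top y^i(\tau_1)\ge0,\qquad
w^i(\tau_1)^\top y^i(\tau_2)\le w^i(\tau_1)^\top y^i(\tau_1)+w^i(\tau_2)^\top y^i(\tau_2).
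\end{equation}

In the new variables, $W=\frac12\av{\|y\|^2}+\frac1{2k}q^\top Sq$, and \eqref{scaled} gives
\begin{equation}\label{energy}
W'=-\av{w^\top y}-\epsilon D,\qquad D:=\ell\av{\|y\|^2}+q^\top Sq+\kappa\av y^\top Aq .
\end{equation}
We have $|D|\le c_0W$ for a constant $c_0$ that depends only on $\ell,k,S,A$. Consequently, $e^{-c_0\epsilon\tau}W(\tau)$ is nonincreasing.

\emph{Step 2: Reduction to one window.}
Let $L=\epsilon^{-1/2}$. It suffices to prove that, for all small $\epsilon$ and all $\kappa$, games and solutions under consideration,
\begin{equation}\label{window}
W(L)\le e^{-2r\epsilon L}\,W(0).
\end{equation}
Indeed, iterating \eqref{window} and using the growth bound of Step~1 within the last window gives $W(\tau)\le e^{(c_0+2|r|)\sqrt\epsilon}e^{-2r\epsilon\tau}W(0)$. The first factor is at most $2$ for small $\epsilon$.

Suppose that \eqref{window} fails along a sequence with $\epsilon\to0$. The game, the solution and $\kappa$ may vary along the sequence, as may the number of agents if $N=\infty$. All limits below refer to this sequence.

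The growth bound forces $W(0)>0$. From now on we use only \eqref{scaled}--\eqref{energy}, which are invariant under a common scaling of $(y,w,q)$. We may thus assume $W(0)=1$. Then
\[
e^{-(c_0+2r)\epsilon L}\le W(\tau)\le e^{c_0\epsilon L}\qquad(0\le\tau\le L).
\]
So $W\to1$ uniformly on $[0,L]$, and $\av{\|y\|^2}$ and $q$ are uniformly bounded there. Let $\E$ denote the average over $[0,L]$. Integrating \eqref{energy}, and using $1-e^{-a}\le a$, we obtain
\[
\epsilon^{-1}\E\av{w^\top y}+\E D=\frac{1-W(L)}{\epsilon L}\le2r .
\]
The first term is nonnegative and $D$ is bounded. Therefore
\begin{equation}\label{small}
\E D\le2r,\qquad\E\av{w^\top y}\to0 .
\end{equation}

\emph{Step 3: The agents are close to subspaces.}
Averaging \eqref{scaled} over $[0,L]$ gives $\E\av y=\epsilon\E q+(q(L)-q(0))/(kL)\to0$. It also gives $\E w^i=-S\,\E q+d^i$, where
\[
d^i:=-\epsilon\ell\,\E y^i-\epsilon\kappa A\,\E q-\frac{y^i(L)-y^i(0)}L,\qquad\av{\|d\|^2}\to0 .
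\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{means}
\av{(\E w)^\top\E y}=-(S\,\E q)^\top\E\av y+\av{d^\top\E y}\to0 .
\end{equation}
Let $\eta^i$ be the quantity in Lemma~\ref{lem:split} for the pair $(y^i,w^i)$. The identity $|a|=2\max\{a,0\}-a$ and \eqref{cross} imply
\[
\eta^i\le4\,\E\big[(w^i)^\top y^i\big]-(\E w^i)^\top\E y^i .
\]
By \eqref{small} and \eqref{means}, $\av\eta\to0$, and hence $\av{\sqrt\eta}\to0$. Lemma~\ref{lem:split} now provides projectors $P^i$ with
\begin{equation}\label{splitting}
\E\av{\|Pw\|}+\E\av{\|(I-P)y\|}\to0 .
\end{equation}

In a separable game, $\phi^i$, the normal cone and \eqref{VI} all split by coordinates. Then \eqref{cross} holds in each coordinate, and so do the limits in \eqref{small} and \eqref{means}. Applying Lemma~\ref{lem:split} to each coordinate gives \eqref{splitting} with diagonal projectors. The rest of the proof is the same in both cases.

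\emph{Step 4: Passage to the limit.}
Set $T_\epsilon=\av P\in\mc T_N$, $p=\av{Py}$ and $\zeta=\col(p,q)$. The signal $\zeta$ is uniformly bounded on $[0,L]$. By \eqref{scaled},
\[
\zeta'=\begin{bmatrix}0&-T_\epsilon S\\kI&0\end{bmatrix}\zeta+g,\qquad
g:=\begin{bmatrix}-\epsilon\ell p-\av{Pw}-\epsilon\kappa T_\epsilon Aq\\k\av{(I-P)y}-\epsilon kq\end{bmatrix},
\]
and $\E\|g\|\to0$ by \eqref{splitting}. Pass to a subsequence along which
\[
T_\epsilon\to T\in\mc T_N,\qquad\E[\zeta\zeta^\top]\to\Sigma\succeq0,\qquad\E\av{\|y\|^2}\to a_1 .
\]
The average of $(\zeta\zeta^\top)'$ is $O(1/L)$, and $\E[g\zeta^\top]\to0$. Hence $H\Sigma+\Sigma H^\top=0$, and Lemma~\ref{lem:moments} applies. With its notation, let $a_2:=\tr(SZ)/k$. Then $a_2\ge\mu\ge0$. Moreover, $a_1+a_2=2$, because $W\to1$.

We also have $a_1\ge\mu$. Indeed, expanding $\av{\|y-PT^+p\|^2}\ge0$ gives
\[
\av{\|y\|^2}\ge2p^\top T^+p-p^\top T^+T_\epsilon T^+p .
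\]
Here $T^+$ is a fixed matrix, so the time average of the right-hand side tends to $\tr(T^+X)=\mu$.

Finally, \eqref{splitting} gives $\E[\av y^\top Aq]\to\tr(AY^\top)$. Using $|\kappa|\le1$ and Lemma~\ref{lem:moments}, we conclude that
\begin{align*}
\liminf\E D&\ge\ell a_1+ka_2-\sqrt k\,\gamma_N\mu\\
&=\ell(a_1-\mu)+k(a_2-\mu)+\tfrac12\big(\ell+k-\sqrt k\,\gamma_N\big)\,2\mu\\
&\ge r_N^\star(a_1+a_2)=2r_N^\star .
\end{align*}
Since $r<r_N^\star$, this contradicts \eqref{small}. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:main}}
Proposition~\ref{prop:decrease} gives $\liminf_{\rho\to\infty}r_N(C_\rho)\ge r_N^\star$. This proves (i) and half of (iii).

Suppose that $\gamma_N>0$. Let $T\in\mc T_N$ and $\lambda>0$ attain it, and let $E_\lambda$ be the corresponding spectral idempotent of $TS$. We use first-order perturbation theory for a semisimple eigenvalue \cite[Ch.~II, Th.~5.4]{Kato}: for each eigenvalue $\nu$ of $E_\lambda TA$, restricted to the complex range of $E_\lambda$, the matrix $TS+\epsilon TA$ has an eigenvalue $\lambda+\epsilon\nu+o(\epsilon)$.

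For $u,v$ in that range,
\[
u^*SE_\lambda TAv=u^*STAv=\lambda\,u^*Av .
\]
The restricted operator is therefore skew-adjoint for the inner product $u^*Sv$, and its spectral radius is $\sqrt\lambda\,\gamma_N$. Since it is real, $\pm\jj\sqrt\lambda\,\gamma_N$ are both eigenvalues. Hence $TC_\rho$ has an eigenvalue
\begin{equation}\label{zrho}
z_\rho=\lambda\rho^2+\jj\sqrt\lambda\,\gamma_N\rho+o(\rho).
\end{equation}

If $\sqrt k\,\gamma_N>\ell+k$, then $z_\rho$ is nonreal and satisfies \eqref{flutter} strictly for all large $\rho$. For finite $N$, Lemma~\ref{lem:periodic} proves (ii). For $N=\infty$, fix such a $\rho$ and replace $T$ by a nearby average of finitely many projectors. The strict inequality persists, by continuity of the eigenvalues.

It remains to bound the rate from above for $N\ge2$. We use the games \eqref{subgame} with $h=\ell$. If all $P^i=0$, then $\sigma(t)=e^{-kt}\sigma(0)$, so $r_N(C_\rho)\le k$. If all $P^i=I$, there is a nonzero solution with $x^1(t)=-x^2(t)=e^{-\ell t}x^1(0)$ and all other variables zero, so $r_N(C_\rho)\le\ell$. This settles the case $\gamma_N=0$.

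If $\gamma_N>0$, insert \eqref{zrho} into \eqref{char}. The roots are $-\frac12(\ell+k)\pm\jj\sqrt{kz_\rho-(\ell-k)^2/4}$, so one of them, $s_\rho$, satisfies
\[
\re s_\rho\to\tfrac12\big(\sqrt k\,\gamma_N-\ell-k\big).
\]
On any bounded time interval, a small multiple of \eqref{mode} solves \eqref{dyn}. The estimate in Definition~\ref{def:region} is homogeneous, so it must hold for \eqref{mode} at all times. This gives $r_N(C_\rho)\le-\re s_\rho$ for finite $N$. For $N=\infty$, the same bound follows by approximating $T$. This proves (iii).

In the separable case, all projectors above can be taken diagonal. \hfill$\blacksquare$

\subsection*{Proof of Proposition \ref{prop:planar}}
Only a repeated eigenvalue contributes to $\gamma(T)$. Since $TS$ is diagonalizable and $n=2$, this requires $T=\lambda S^{-1}$, and then every nonzero vector is an eigenvector. For $s_1,s_2>0$, the inequality of arithmetic and geometric means gives
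\begin{equation}\label{area}
\max_{0\ne c\in\mathbb C^2}\frac{|c^*\Omega c|}{c^*\diag(s_1,s_2)c}
=\max_{c\ne0}\frac{2|c_1||c_2|}{s_1|c_1|^2+s_2|c_2|^2}=\frac1{\sqrt{s_1s_2}} .
\end{equation}
Thus $\gamma(\lambda S^{-1})^2=\theta b^2\lambda$, which proves the first claim. Clearly $\lambda_\infty=\lambda_\infty^\sep=1$.

For finite $N$, we must decide when $R=N\lambda\diag(1,\theta)$ is a sum of $N$ projectors; see \cite{Fillmore} for the classical trace criterion for sums of projectors. It is necessary that $\lambda\le1$ and that $m:=\tr R=N\lambda(1+\theta)$ be an integer. Assume both. Then $m<2N$.

If $N\le m\le2N-2$, then $R$ is such a sum. Indeed, the eigenvalues of $R$ lie in $[m-N,N]$, so $R-(m-N)I$ is positive semidefinite with trace $d:=2N-m\ge2$. The sum of the projectors onto $d$ lines with angles $\varphi_1,\ldots,\varphi_d$ has eigenvalues
\[
\tfrac12\Big(d\pm\Big|\sum_ae^{2\jj\varphi_a}\Big|\Big).
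\]
For $d\ge2$, the modulus takes every value in $[0,d]$, and a common rotation of the lines aligns the eigenvectors. So $R$ is the sum of $m-N$ identities and $2N-m$ projectors of rank one.

If $m=2N-1$, the projectors must be $N-1$ identities and one of rank one. This is possible exactly when $R$ has eigenvalues $N$ and $N-1$, that is, when $\theta=1-1/N$.

It follows that $m=\lfloor N(1+\theta)\rfloor$ is feasible if $\theta\le1-1/N$. Otherwise the largest feasible value is $2N-2$, which for $N=1$ corresponds to $R=0$. This proves the formula for $\lambda_N$. Setting $\theta=1/M\le1/2$ gives the first two identities in \eqref{residue}.

Finally, $\diag(\lambda,\lambda/M)\in\mc T_N^\sep$ if and only if $N\lambda$ is a multiple of $M$ in $[0,N]$. This gives the third identity. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:div}}
We first describe a construction. Fix $M\ge2$, $\theta=1/M$, and a level $\lambda^\circ\in(0,1)$ different from every $\lambda_N$. Choose $b$ such that $k\theta b^2\lambda^\circ=(\ell+k)^2$. We claim that, for all sufficiently large $\rho$,
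\begin{equation}\label{level}
\{N\in\N\mid C_\rho\in\mc C_N\}=\{N\in\N\mid\lambda_N<\lambda^\circ\}.
\end{equation}

By \eqref{residue}, $\lambda_N\to1$. The set on the right is therefore finite. By Proposition~\ref{prop:planar} and Theorem~\ref{th:main}(i), it is contained in the set on the left for large $\rho$.

For the remaining $N$, the differences $\lambda_N-\lambda^\circ$ have a positive lower bound. So, for large $\rho$, we have $\lambda_N\ge\lambda^\circ+\ell/\rho^2$ for all of them at once. For $T=\lambda_NS^{-1}\in\mc T_N$, the matrix $TC_\rho$ has the eigenvalue
\begin{equation}\label{zexact}
z=\lambda_N\rho^2+\jj\lambda_N\rho\,b\sqrt\theta ,
\end{equation}
and
\[
\frac{k(\im z)^2}{(\ell+k)^2}-\re z=\frac{\lambda_N}{\lambda^\circ}(\lambda_N-\lambda^\circ)\rho^2\ge\ell .
\]
Lemma~\ref{lem:periodic} gives $C_\rho\notin\mc C_N$, which proves \eqref{level}. The same argument proves \eqref{level} for $\mc C_N^\sep$ and $\lambda_N^\sep$.

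(i) Suppose that $M$ divides $N$. Replace each agent of a game with $M$ agents by $N/M$ identical copies with identical initial states. This preserves the average, so solutions correspond to solutions, and a replicated state is an equilibrium exactly when the original state is. Hence $\mc C_N\subseteq\mc C_M$. This argument works in every dimension, and also for separable games.

If $M$ does not divide $N$, then $M\ge2$, and \eqref{residue} gives $\lambda_N<1=\lambda_M$. An admissible level $\lambda^\circ\in(\lambda_N,1)$ in \eqref{level} yields a matrix in $\mc C_N\setminus\mc C_M$.

(ii) Take $M=2$. Then $\lambda_1=0$, $\lambda_N=1-\frac1{3N}$ for odd $N\ge3$, and $\lambda_N=1$ for even $N$. Apply \eqref{level} with $\lambda^\circ=1-\frac1{3K+1}$. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:sep}}
For $K\in\N$ and $M=K+1$, formula \eqref{residue} gives
\begin{equation}\label{jump}
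\lambda_N^\sep=0\quad(N\le K),\qquad\lambda_N^\sep>\tfrac12\quad(N>K).
\end{equation}

(i) Necessity follows by replicating agents. Conversely, let $\mc D$ be closed under taking divisors, so that $1\in\mc D$, and let $K=\max\mc D$. Let $M\in\{2,\ldots,K+1\}\setminus\mc D$. No element of $\mc D$ is a multiple of $M$, so, for $\theta=1/M$, we have $\lambda_N^\sep<1=\lambda_M^\sep$ for all $N\in\mc D$. The separable version of \eqref{level} provides a $2\times2$ matrix $C^{(M)}$ that lies in $\mc C_N^\sep$ for all $N\in\mc D$ but not in $\mc C_M^\sep$. For $M=K+1$ we choose $\lambda^\circ=1/4$. By \eqref{jump}, the matrix $C^{(K+1)}$ then lies in no $\mc C_N^\sep$ with $N>K$.

Let $C$ be block diagonal with these at most $K$ blocks. A separable game with price matrix $C$ is a product of independent planar separable games. Hence $C\in\mc C_N^\sep$ if and only if every block lies in the planar region $\mc C_N^\sep$. This happens exactly for $N\in\mc D$.

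(ii) Take $M=K+1$, $\lambda^\circ=1/4$, and $b$ as in the construction of \eqref{level}. Set $S_0=\rho^2S$ and $A_0=\rho b\Omega$. By \eqref{jump}, the pair $(S,\Lambda b\Omega)$ has $\gamma_N^\sep=0$ for all $N\le K$. For large $\rho$, Proposition~\ref{prop:decrease} with $\kappa=\beta/\Lambda$ gives the first claim.

For $N>K$ and $\rho^2\ge4\ell$, the eigenvalue \eqref{zexact}, with $\lambda_N^\sep$ in place of $\lambda_N$, satisfies \eqref{flutter}. Replacing $b$ by $\beta b$ with $|\beta|\ge1$ preserves $\re z$ and does not decrease $|\im z|$. Lemma~\ref{lem:periodic} gives the second claim. \hfill$\blacksquare$

\subsection*{Proof of Proposition \ref{prop:high}}
The quotient in the statement depends only on the plane $\mc V$ spanned by $v_1,v_2$. In each plane, choose the orthonormal basis so that $V^\top SV=\diag(s_1,s_2)$ with $s_1\le s_2$. The quotient is then $|v_1^\top Av_2|/\sqrt{s_2}$. By \eqref{area}, the maximum of $|v^*Av|/v^*Sv$ over the complexification of $\mc V$ is $|v_1^\top Av_2|/\sqrt{s_1s_2}$.

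Suppose that $T\in\mc T_\infty$, $TSv=\lambda v$, $v^*Sv=1$ and $v^*Av\ne0$. Then $\re v$ and $\im v$ span a plane $\mc V$, and $TSV=\lambda V$. Since $T^2\preceq T$,
\[
\lambda^2=\|TSv_1\|^2\le(Sv_1)^\top TSv_1=\lambda s_1 .
\]
Thus $\lambda\le s_1$ and $\sqrt\lambda\,|v^*Av|\le|v_1^\top Av_2|/\sqrt{s_2}$. Conversely, for any plane, every $T\in\mc T_\infty$ with $TSV=s_1V$ has $\gamma(T)\ge|v_1^\top Av_2|/\sqrt{s_2}$. The matrix $T=v_1v_1^\top+(s_1/s_2)v_2v_2^\top$ has this property. This proves the formula for $\gamma_\infty$.

Now let $n\ge4$ and $2\le N<\infty$. It remains to find such a $T$ in $\mc T_N$. The subspace $\mc Z=\{v_1,Sv_1\}^\perp$ has dimension at least two and contains $v_2$. The set
\[
\mc B=\{\xi\in\mc Z\mid\|\xi\|^2\le\xi^\top Sv_2\}
\]
is a Euclidean ball in $\mc Z$. It contains $s_1v_2$, because $s_1\le s_2$. Every point of the unit disc is an average of $N$ points of the unit circle. Hence $s_1v_2=\frac1N\sum_i\xi^i$ for some $\xi^i\in\mc Z$ with $\|\xi^i\|^2=(\xi^i)^\top Sv_2$.

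Let $P^i$ project onto the span of the orthogonal vectors $v_1$ and $\xi^i$. Then $P^iSv_1=s_1v_1$ and $P^iSv_2=\xi^i$, also when $\xi^i=0$. Therefore $T=\frac1N\sum_iP^i$ satisfies $TSV=s_1V$. \hfill$\blacksquare$

\end{document}
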